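# The Minimax Regret of Multi-Feedback Bandits with Probabilistic Contexts and Adaptive Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-feedback bandit with probabilistic contexts, the agent sees a utility function and a distribution over $N$ hidden contexts, selects one of $K$ arms, and receives $J$ feedback signals. We determine the minimax regret, up to logarithmic factors, when the utilities and context distributions may react to past feedback. For Gaussian noise and linear utilities, we solve the problem for every set of preference vectors. The regret is $\Gamma\sqrt{NKT}$, where $\Gamma$ measures how well the set is covered by $2^k$ translates of a subspace of dimension $k^2/K$. For arbitrary bounded feedback and arbitrary Lipschitz utilities, the regret grows as $T^{\max\{1/2,\,3/4-1/J\}}$, and we also find its dependence on $N$, $K$ and $J$. In that setting, regret of order $\sqrt T$ is attainable, up to logarithms, exactly when there are at most four signals.

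## 1 Introduction

A bandit agent often cannot observe its context, and it is often judged by several measurements at once. Yang *et al.* [2020] combined these two features. In their example, a provider sends a neural network to a mobile device whose condition is known only through probabilities. The device reports latency and energy, and a known, time-varying utility turns the reports into a reward. For Gaussian noise and utilities that commute with averaging over the noise, they state a $\tilde O(\sqrt T)$ regret bound that is at least linear in each of $J$, $K$ and $N$.

This leaves two questions. What do many signals and uncertain contexts really cost? What can be achieved for general utilities? Both are delicate, because users who have seen past performance can change what they ask for, and so steer toward the agent's estimation errors. Upper confidence bound (UCB) algorithms guard against this by being accurate for all utilities at once. We show that this is wasteful in general, and we identify the true cost.

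First, for linear utilities, we characterize the minimax regret of every preference set by one geometric quantity, which combines metric entropy with Kolmogorov widths. Second, we drop the assumptions on the noise and on the form of the utility, keeping only bounded feedback and Lipschitz continuity. For $J\ge3$, uniform confidence bounds then give regret $T^{1-1/J}$, and a direct reduction to online regression gives $T^{3/4}$. The true exponent is smaller than both.

The closest earlier work is [Jin, 2026], on scalar linear bandits with adaptive action sets. We borrow its repair sequences and its device of hiding a good action in the agent's posterior error. Our new ingredients are a forecaster that charges each scale of the utility only for the noise at that scale, and lower bounds that hide an arm inside an arbitrary preference set or a Lipschitz utility.

## 2 Problem Formulation

There are $K\ge2$ arms and $N$ contexts. Arm $a$ in context $i$ has an unknown feedback law $\nu_{a,i}$ on $\mathbb R^J$. At round $t$, the environment reveals a probability vector $P_t\in\mathbb R^N$ and a utility $U_t$. These may depend on $\nu$, on all past actions and feedback, and on private randomness. The agent selects $a_t$. A hidden context $X_t\sim P_t$ is then drawn, and the agent observes $f_t\sim\nu_{a_t,X_t}$. The expected reward and the regret are

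$$r_t(a)=\sum_iP_t(i)\int U_t\,d\nu_{a,i},\qquad R_T=\sum_{t=1}^T\Big(\max_ar_t(a)-r_t(a_t)\Big).$$

Let $R_T^*$ be the infimum over agents of the supremum of $\mathbb E R_T$ over instances and environments. We consider two settings.

**Setting G (Gaussian).** Here $\nu_{a,i}=\mathcal N(g_a(i),I_J)$ with $\|g_a(i)\|\le1$, and $U_t(f)=u_t^\top f$. The preference $u_t$ lies in a known compact set $\mathcal W$, scaled so that $\max_{u\in\mathcal W}\|u\|=1$.

**Setting L (Lipschitz).** Fix any norm on $\mathbb R^J$ and a ball of diameter 1 in that norm. The $\nu_{a,i}$ are arbitrary laws on the ball, and $U_t$ is any 1-Lipschitz function.

We write $n=T/(NK)$, $\Lambda=\log(2T+1)$ and $\Lambda_0=\log(2KJ)$. Thus $\sqrt{NKT}=T/\sqrt n$. The norm $\|\cdot\|$ is Euclidean, and $c,C$ are positive universal constants that may change between occurrences.

Let $e(k,m)$ be the infimum of all $\delta$ such that $\mathcal W$ lies within distance $\delta$ of $F+E$, for some set $F$ of at most $2^k$ points and some subspace $E$ of dimension at most $m$. Let $e_0(m)$ be the same infimum with $F=\{0\}$, which is the Kolmogorov width. For real $k\ge1$, define

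$$\delta_k=\begin{cases}e_0(k^2/K),&k\le N,\\ e(k,k^2/K),&k>N,\end{cases}\qquad \Gamma=\sup_{k\ge1}\sqrt k\,\delta_k.\tag{1}$$

Note that $\delta_1=1$, and that $\delta_k=0$ when $k^2\ge KJ$.

## 3 Algorithm

In this section, we split the utility into components, predict each component separately, and combine the predictions to select an arm.

### 3.1 Utility Decomposition

A *component* consists of a weight $\epsilon>0$, a fixed feature map $y(f)\in\mathbb R^M$, and vectors $v_t$ with $\|v_t\|\le1$ that are computed from $U_t$. Up to an additive constant and an error of at most $1/T$, we write $U_t(f)$ as the sum of $\epsilon v_t^\top y(f)$ over the components.

In Setting G, put $k_\ell=2^\ell$, and let $L$ be the least index with $k_L^2\ge KJ$. Choose $F_\ell,E_\ell$ as permitted in the definition of $\delta_{k_\ell}$, so that every $u\in\mathcal W$ is within $2\Gamma/\sqrt{k_\ell}$ of a point $u^\ell\in F_\ell+E_\ell$. Take $u^0=0$ and $u^L=u$. The increment $u_t^\ell-u_t^{\ell-1}$ has norm at most $\epsilon_\ell=5\Gamma/\sqrt{k_\ell}$. It gives two components of weight $\epsilon_\ell$, and we omit any that vanish identically.

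- The first is its projection on $E_\ell+E_{\ell-1}$. Here $y(f)$ is the projection of $f$ in orthonormal coordinates, and $M\le2k_\ell^2/K$.
- The second is the remainder, with $y(f)=f$. It vanishes if $k_\ell\le N$. Otherwise $v_t$ ranges over a fixed list of at most $4^{k_\ell}$ vectors in the unit ball.

In Setting L, put $L=\lceil\log_2T\rceil$. Let $\mathcal Z_0$ be a single point of the ball. For $\ell\ge1$, let $\mathcal Z_\ell$ be a maximal $2^{-\ell}$-separated subset, of size $M\le2^{(\ell+1)J}$. Let $Q_\ell$ map to a nearest point of $\mathcal Z_\ell$, and set $f^L=Q_Lf$ and $f^{\ell-1}=Q_{\ell-1}f^\ell$. Component $\ell$ has weight $\epsilon_\ell=2^{1-\ell}\le4M^{-1/J}$ and is given by

$$\varphi_t(x)=\frac{U_t(x)-U_t(Q_{\ell-1}x)}{\epsilon_\ell}\in[-1,1]\quad(x\in\mathcal Z_\ell),\qquad v_t=\frac{\varphi_t}{\sqrt M},\qquad y(f)=\sqrt M\,\mathbf 1_{f^\ell}.$$

Here $v_t$ lies in the convex hull of the list $\{\pm M^{-1/2}\}^M$.

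Fix a component and an arm $a$. Let $\Theta$ be the $N\times M$ matrix with rows $\int y\,d\nu_{a,i}$. We must predict $\mu_t=P_t^\top\Theta v_t$. Put $\xi_t=y(f_t)-\Theta^\top P_t$. Conditionally on the past and on $a_t=a$, both settings satisfy

$$\|\Theta v_t\|_\infty\le1,\quad\|\Theta\|_F^2\le NM,\quad\mathbb E\xi_t=0,\quad\mathbb E\|\xi_t\|^2\le2M,\quad\mathbb Ee^{sv_t^\top\xi_t}\le e^{s^2}\ \ (s\in\mathbb R).\tag{2}$$

The last bound uses Hoeffding's lemma. The same bounds hold with any list vector in place of $v_t$.

### 3.2 Feedback Prediction

Let $V_t=I+\sum_{t'<t,\,a_{t'}=a}P_{t'}P_{t'}^\top$ and $w_t^2=P_t^\top V_t^{-1}P_t$. A forecaster returns a prediction $\hat\mu_t\in[-1,1]$ and a tolerance $b_t$. We use four forecasters, each with a *price* $\chi$.

| Forecaster | Tolerance $b_t$ | Price $\chi$ |
|---|---|---|
| Null | $1$ | $\sqrt n$ |
| List (at most $4^k$ vectors) | $5w_t\sqrt{(N+k)\Lambda}$ | $\sqrt{N+k}$ |
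| Additive | $(KM)^{1/4}w_t$ | $(KM)^{1/4}$ |
| Multiplicative (Setting L) | $(K\log M/n)^{1/4}$ | $(Kn\log M)^{1/4}$ |

The null forecaster predicts 0. The list forecaster predicts $P_t^\top\hat\Theta_tv_t$, clipped to $[-1,1]$, where $\hat\Theta_t$ is the ridge estimate with Gram matrix $V_t$.

The other two run one expert for every *repair sequence* $h\in\mathbb Z^T$, following [Jin, 2026]. Expert $h$ computes a raw value $\tilde\mu_t$ and reports $\mu_t^h=\tilde\mu_t+h_tb_t$, clipped to $[-1,1]$.

An additive expert keeps a matrix $\tilde\Theta$, initially zero, and uses $\tilde\mu_t=P_t^\top\tilde\Theta v_t$. It applies the first update below in every round, followed by the second if $a_t=a$:

$$\tilde\Theta\leftarrow\tilde\Theta+\frac{h_tb_t}{w_t^2}V_t^{-1}P_tv_t^\top,\qquad\tilde\Theta\leftarrow\tilde\Theta+V_{t+1}^{-1}P_t\big(y(f_t)-\tilde\Theta^\top P_t\big)^\top.\tag{3}$$

A multiplicative expert keeps distributions $\tilde\nu_1,\dots,\tilde\nu_N$ on $\mathcal Z_\ell$, initially uniform, and uses $\tilde\mu_t=\sum_iP_t(i)\tilde\nu_i^\top\varphi_t$. In every round it then multiplies $\tilde\nu_i(x)$ by $\exp(h_tb_tP_t(i)\varphi_t(x))$ and normalizes.

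We aggregate the experts by defensive forecasting [Vovk *et al.*, 2005], with a dead zone. The initial weights are the probabilities $W(h)=\pi(h)\propto(2T^2+1)^{-\|h\|_1}$. Against a forecast $x$, expert $h$ stakes

$$s_t^h(x)=\tfrac18\operatorname{sgn}(\mu_t^h-x)\,\big(|\mu_t^h-x|-b_t\big)_+.$$

The continuous function $\sum_hW(h)s_t^h(x)$ is nonnegative at $-1$ and nonpositive at $1$. Let $\hat\mu_t$ be its smallest root in $[-1,1]$, and put $s_t^h=s_t^h(\hat\mu_t)$. If $a_t=a$, update

$$W(h)\leftarrow W(h)\exp\big(s_t^h(v_t^\top y(f_t)-\hat\mu_t)-5(s_t^h)^2\big).\tag{4}$$

### 3.3 Arm Selection

Algorithm 1 adds the tolerances as an optimistic bonus. It covers errors beyond the tolerances by inverse gap weighting [Abe and Long, 1999; Foster and Rakhlin, 2020]. Unindexed sums run over components.

**Algorithm 1** Multi-Scale Learning with Repairs

1. Give each component its cheapest applicable forecaster, with one copy per arm. Set $H=\Lambda\sqrt{NKT}\sum\epsilon\chi$ and $\lambda=KT/H$.
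2. For $t=1,\dots,T$:
   - Receive $P_t$ and $U_t$, and compute $I_t(a)=\sum\epsilon\,(\hat\mu_t(a)+2b_t(a))$ for every arm.
   - Let $\hat a$ maximize $I_t$. Give each $a\ne\hat a$ probability $p_t(a)=1/(K+\lambda(I_t(\hat a)-I_t(a)))$, and give $\hat a$ the rest.
   - Draw $a_t\sim p_t$, observe $f_t$, and update the forecasters.

## 4 Regret Analysis

We first state the two main theorems and then prove their upper bounds. The lower bounds are proved in Section 5.

### 4.1 Cumulative Regret Bound

**Theorem 4.1.** *In Setting G, for every $\mathcal W$ and every $T\ge(2NKJ)^C$,*

$$c\Lambda_0^{-2}\,\Gamma\sqrt{NKT}\le R_T^*\le C\Lambda^2\,\Gamma\sqrt{NKT}.$$

**Theorem 4.2.** *In Setting L, assume $T\ge NK^2$ if $J\ge4$, and $T\ge(2NK)^C$ if $J\le3$. Define*

$$\Gamma_J=\begin{cases}\min\{\sqrt N,K^{1/4}\}+K^{1/2-1/J},&J\le3,\\ n^{-1/J}\min\{(KJn)^{1/4},\sqrt n\},&J\ge4.\end{cases}$$

*Then*

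$$c\Lambda_0^{-2}\,\Gamma_J\sqrt{NKT}\le R_T^*\le C\Lambda^3\,\Gamma_J\sqrt{NKT}.$$

*For $J\ge4$, the factor $\Lambda_0^{-2}$ can be dropped.*

**Remark 4.1.** For the Euclidean unit ball, volume estimates give $\Gamma\asymp\min\{\sqrt{N+J},(KJ)^{1/4}\}$. With few arms, $J$ signals therefore cost $J^{1/4}$, whereas confidence ellipsoids pay $\sqrt{N+J}$.

**Remark 4.2.** For the simplex of nonnegative weights, $e_0(m)\ge\sqrt{1-m/J}$ when $m\le J$, and Sudakov's inequality gives $\sqrt k\,e(k,0)\le C\sqrt{\log2J}$. Hence $\Gamma$ equals $\min\{\sqrt N,(KJ)^{1/4}\}$ up to logarithms. With exact contexts, coordinatewise UCB has regret $\tilde O(\sqrt{NKT})$ here. So this whole factor is caused by probabilistic contexts.

**Remark 4.3.** In Setting L with $J\ge4$ and $T\ge NK^2J$, the minimax regret is

$$\tilde\Theta\big((KJ)^{1/4}(NK)^{1/4+1/J}\,T^{3/4-1/J}\big).$$

### 4.2 Proof of the Upper Bounds

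Fix a component and an arm. Define $h^*$ recursively along the realized history: $h_t^*$ is $(\mu_t-\tilde\mu_t)/b_t$ rounded toward zero, where $\tilde\mu_t$ is the raw value after the repairs $h_1^*,\dots,h_{t-1}^*$. In every round,

$$|\mu_t^{h^*}-\mu_t|\le b_t,\qquad h_t^*b_t(\mu_t-\tilde\mu_t)\ge(h_t^*b_t)^2.\tag{5}$$

Since $w_t\le1$, the determinant identity gives

$$\sum_{t:a_t=a}w_t^2\le2\log\det V_{T+1}\le2N\Lambda.\tag{6}$$

We first show that the accurate expert $h^*$ needs few repairs.

**Lemma 4.3** (Number of Repairs)**.** *For the additive forecaster, $\mathbb E\|h^*\|_1\le5N\Lambda\sqrt{M/K}$. For the multiplicative forecaster with tolerance $b$, $\|h^*\|_1\le2N\log M/b^2$.*

*Proof.* In the additive case, put $D=\tilde\Theta-\Theta$ and $\Phi=\operatorname{tr}(D^\top V_tD)$. Initially $\Phi\le NM$. By (5), the first update in (3) changes $\Phi$ by at most

$$\frac{-2h_t^*b_t(\mu_t-\tilde\mu_t)+(h_t^*b_t)^2}{w_t^2}\le-\sqrt{KM}\,(h_t^*)^2.$$

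The second update produces $D'$ with $V_{t+1}D'=V_tD+P_t\xi_t^\top$. Since $V_tV_{t+1}^{-1}V_t\preceq V_t$, it raises $\Phi$ by at most $2Mw_t^2$ in conditional expectation. Now use $\Phi\ge0$, (6), and $|h_t^*|\le(h_t^*)^2$.

In the multiplicative case, let $\nu_i$ be the law of $f^\ell$ under $\nu_{a,i}$, and put $\Phi=\sum_i\mathrm{KL}(\nu_i\|\tilde\nu_i)$. Initially $\Phi\le N\log M$. By Hoeffding's lemma and (5), an update changes $\Phi$ by at most

$$-h_t^*b(\mu_t-\tilde\mu_t)+\tfrac12(h_t^*b)^2\|P_t\|^2\le-\tfrac12(h_t^*b)^2.\qquad\square$$

Next, define the excess error $z_t=(|\hat\mu_t-\mu_t|-2b_t)_+$. The dead zone ensures that errors within the tolerance are never charged to it.

**Lemma 4.4** (Excess Error of Aggregation)**.** *For both aggregated forecasters, $\mathbb E\sum_{t:a_t=a}z_t^2\le64(1/T+2\Lambda\,\mathbb E\|h^*\|_1)$.*

*Proof.* For a stake $s$, the number $x=s(\mu_t-\hat\mu_t)$ satisfies $|x|\le2|s|\le1/2$. By (2), the factor in (4) has conditional mean at most $e^{x-4s^2}\le e^{x-x^2}\le1+x$. By the choice of $\hat\mu_t$, the total weight is a supermartingale, so its final value $S_1$ has mean at most 1. By (2), so does

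$$S_2=\sum_h\pi(h)\exp\sum_{t:a_t=a}\big(-s_t^hv_t^\top\xi_t-(s_t^h)^2\big).$$

Keeping one term of each sum gives, simultaneously for all $h$,

$$\sum_{t:a_t=a}\big(s_t^h(\mu_t-\hat\mu_t)-6(s_t^h)^2\big)\le2\log\frac1{\pi(h)}+\log S_1+\log S_2.$$

For $h=h^*$, (5) implies $s_t^h(\mu_t-\hat\mu_t)\ge8(s_t^h)^2$ and $z_t\le8|s_t^h|$. Jensen's inequality then gives $\mathbb E\sum z_t^2\le64\,\mathbb E\log(1/\pi(h^*))$. Finally, the normalizing constant of $\pi$ is $(1+T^{-2})^T$, so $\log(1/\pi(h))\le1/T+2\Lambda\|h\|_1$. $\square$

**Lemma 4.5** (Cost of a Component)**.** *Each forecaster satisfies*

$$\mathbb E\sum_tb_t(a_t)+\Big(KT\,\mathbb E\sum_tz_t(a_t)^2\Big)^{1/2}\le C\Lambda\chi\sqrt{NKT}.$$

*Proof.* By (6), $\sum_tw_t(a_t)\le\sqrt{2NKT\Lambda}$. With $T=\sqrt n\sqrt{NKT}$, this bounds the first term in all four cases.

For the additive and multiplicative forecasters, sum Lemmas 4.3 and 4.4 over the arms. This gives $\mathbb E\sum_tz_t(a_t)^2\le64+C\Lambda^2N\chi^2$. For the null forecaster, $z_t=0$.

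For the list forecaster, we use Theorem 2 of [Abbasi-Yadkori *et al.*, 2011]. For a fixed arm and list vector $v$, it states that with probability $1-\delta$, for all $t$,

$$\|(\hat\Theta_t-\Theta)v\|_{V_t}\le\sqrt{2\log\det V_t+4\log(1/\delta)}+\sqrt N.$$

Take $\delta=4^{-k}T^{-2}$. By a union bound and convexity, every $z_t(a)$ vanishes except with probability $K/T^2$. Since $z_t\le2$ always, $\mathbb E\sum_tz_t(a_t)^2\le4$. $\square$

**Lemma 4.6** (Regret Bound by Prices)**.** *Algorithm 1 satisfies $\mathbb ER_T\le2+CH$.*

*Proof.* Fix a round with best arm $a^*$. Put $B(a)=2\sum\epsilon b_t(a)$, $Z(a)=\sum\epsilon z_t(a)$ and $\mathrm{gap}(a)=I_t(\hat a)-I_t(a)$. Then

$$r_t(a^*)-r_t(a)\le\mathrm{gap}(a)-\mathrm{gap}(a^*)+Z(a^*)+Z(a)+2B(a)+2/T.$$

The choice of $p_t$ gives $\mathbb E_{p_t}\mathrm{gap}\le K/\lambda$ and $1/p_t(a^*)\le K+\lambda\,\mathrm{gap}(a^*)$. Also,

$$Z(a^*)\le\tfrac\lambda4p_t(a^*)Z(a^*)^2+\frac1{\lambda p_t(a^*)},\qquad Z(a)\le\tfrac\lambda4Z(a)^2+\frac1\lambda.$$

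So the expected regret of the round is at most $3K/\lambda+\frac\lambda2\mathbb E_{p_t}Z^2+2\mathbb E_{p_t}B+2/T$. By Lemma 4.5 and Minkowski's inequality, the expected sums of $B(a_t)$ and $Z(a_t)^2$ over time are at most $CH$ and $CH^2/(KT)$. Substitute $\lambda=KT/H$. $\square$

It remains to bound $\epsilon\chi$ for each of the $O(\Lambda)$ components.

In Setting G, both components at level $\ell$ have price at most $C\sqrt{k_\ell}$. Hence $\epsilon\chi\le C\Gamma$.

In Setting L with $J\ge4$, a component with $M\le n$ has $\epsilon\chi\le4M^{-1/J}(KM)^{1/4}\le4n^{-1/J}(Kn)^{1/4}\le4\Gamma_J$, because $K\le n$. If $M>n$, then $\epsilon\le4n^{-1/J}$ and $\log M\le CJ\Lambda$. The null or multiplicative forecaster then gives $\epsilon\chi\le C\Lambda^{1/4}\Gamma_J$.

For $J\le3$, we have $\epsilon\chi\le4M^{-1/J}\min\{\sqrt{N+M},(KM)^{1/4}\}$. This is at most $C\min\{\sqrt N,K^{1/4}\}$ if $M\le N$, and at most $C\max\{1,K^{1/2-1/J}\}$ otherwise. Both upper bounds follow.

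## 5 Lower Bounds

The classical bandit lower bound [Auer *et al.*, 2002], applied with independent priors to each context for $\lfloor T/N\rfloor$ rounds, gives in both settings

$$R_T^*\ge c\sqrt{NKT}.\tag{7}$$

We improve on it with three constructions that share one lemma.

### 5.1 Hiding a Good Arm

We draw the instance from a prior under which the arms are independent, and we cut time into blocks. Throughout a block, the environment repeats one *query* $q=(P,U)$, with expected rewards $r(a)$.

Before a block, the environment may announce an independent uniform label. A law $\rho$ on queries is fixed in advance for each label. Let $\mathcal G$ be everything the agent knows at this point. It determines a set of *usable* arms.

If fewer than $3K/4$ arms are usable, the environment draws $q\sim\rho$ independently. Otherwise it takes a set $S$ of usable arms, of even size at least $K/2$, and picks a hidden arm $A\in S$ uniformly. It draws $q$ using only $\mathcal G$, $A$ and the parameters of arm $A$, and it announces $A$ after the block. Announcements can only help the agent, and they keep the arms independent given $\mathcal G$.

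Given $\mathcal G$, let $\mathbb P_a$ be the law of the block when $A=a$. Let $\mathbb Q$ be its law when $q\sim\rho$ is independent of all parameters. Put $\bar r(a)=\mathbb E_{\mathbb Q}[r(a)\mid q]$, and let $\eta$ be the average of $\mathbb E_{\mathbb Q}\max_a|r(a)|$ over $\mathcal G$.

**Lemma 5.1** (Regret of a Block)**.** *Let $p\in(0,1]$, $\Delta>0$ and $m\in\mathbb N$, with $\eta\le p\Delta/64$. Suppose that with probability at least $1/2$, at least $3K/4$ arms are usable. Suppose also that every usable arm $a$ satisfies the following.*

*(a) Under $\mathbb P_a$, the query has law $\rho$.*

*(b) For the query together with $m$ feedbacks from arm $a$, the divergence $\mathrm{KL}(\mathbb P_a\|\mathbb Q)$ is at most $p^2/32$.*

*(c) There is a set of queries $F_a$ with $\mathbb E_a[(\Delta-r(a)+\bar r(a))_+\mathbf 1\{q\in F_a\}]\le p\Delta/8$, and $\rho(F_a\cap F_{a'})\ge p$ for all usable $a'$.*

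*Then each round of a block of length at most $pKm/16$ has expected regret at least $p\Delta/32$.*

*Proof.* Fix a round $t$ and a value of $\mathcal G$ with enough usable arms. Let $\mathcal E_a$ be the event that $q\in F_a$, $a_t\ne a$, and arm $a$ is pulled at most $m$ times in the block. It is determined by $q$, the first $m$ feedbacks of $a$, the feedback streams of the other arms, and the agent's coins. Given $q$, the last two are independent of arm $a$ and have the same law under $\mathbb P_a$ and $\mathbb Q$. So (b) and Pinsker's inequality give $\mathbb P_a(\mathcal E_a)\ge\mathbb Q(\mathcal E_a)-p/8$.

Split $S$ into pairs. The agent misses at least one arm of each pair, so $\mathbb Q(q\in F_a,\ a_t\ne a)$ averages at least $p/2$ over $S$. By Markov's inequality, the $\mathbb Q$-probability of more than $m$ pulls averages at most $p/8$. Hence $\mathcal E=\{q\in F_A,\ a_t\ne A\}$ has probability at least $p/4$.

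The regret of the round is at least

$$\Delta\mathbf 1_{\mathcal E}-(\Delta-r(A)+\bar r(A))_+\mathbf 1\{q\in F_A\}-|\bar r(A)|-\max_{a\ne A}|r(a)|.$$

By (a) and independence, each of the last two terms has mean at most $\mathbb E_{\mathbb Q}\max_a|r(a)|$. Regret is never negative, so averaging over $\mathcal G$ gives at least $p\Delta/16-2\eta$. $\square$

### 5.2 Lipschitz Utilities

**Lemma 5.2** (Hiding an Arm in the Utility)**.** *In Setting L, for every $D\in[K,n]$,*

$$R_T^*\ge cD^{-1/J}\min\{\sqrt D,(KJD)^{1/4}\}\sqrt{NKT}.$$

*Proof.* For a small constant $c_0$ and then a large constant $C_0$, put

$$d=\lceil C_0D\rceil,\qquad\epsilon=\tfrac14d^{-1/J},\qquad\sigma^2=\frac D{32n},\qquad\beta=c_0\min\{1,(KJ/D)^{1/4}\}.$$

By volume, the ball contains $2^Jd$ points that are $\epsilon$-separated. Name them $(\omega,s)\in[d]\times\{\pm1\}^J$. Draw independent uniform signs $\theta_{a,i,j}(\omega)$. Under $\nu_{a,i}$, the index $\omega$ is uniform. Given $\omega$, the $s_j$ are independent with means $\sigma\theta_{a,i,j}(\omega)$.

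The label is $(i,j)\in[N]\times[J]$. Write $\theta_a=\theta_{a,i,j}$, and let $\bar\theta_a$ be its posterior mean. Arm $a$ is usable if $\|\bar\theta_a\|^2\le d/2$. The environment draws independent signs $u(\omega)$ with means $\beta(\theta_A(\omega)-\bar\theta_A(\omega))$. It presents context $i$ and the utility $U(\omega,s)=\frac\epsilon2u(\omega)s_j$, extended to a 1-Lipschitz function. Then $r(a)=\frac{\epsilon\sigma}{2d}\langle u,\theta_a\rangle$.

Once $A$ is known, all likelihoods factor over the individual signs. So the signs are independent given $\mathcal G$. Hence $u$ is uniform under every $\mathbb P_a$, which is (a).

For (b), knowing $u$ tilts the posterior of $\theta_a(\omega)$ by $1+\beta u(\omega)(\theta_a(\omega)-\bar\theta_a(\omega))$. After any further observations, the tilted and untilted means differ by at most $\beta/(1-2\beta)\le2\beta$. The two predictive laws differ only in the conditional mean of $s_j$. Each feedback therefore adds at most $(2\sigma\beta)^2/(1-\sigma^2)\le5\sigma^2\beta^2$ to the divergence. Take $p=1$, $m=\lfloor1/(160\sigma^2\beta^2)\rfloor$ and block length $\min\{T,\lfloor Km/16\rfloor\}$. Every block has at most $CND\beta^2$ predecessors.

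For (c), let $F_a$ contain all queries, and put $\Delta=\epsilon\sigma\beta/4$. Under $\mathbb P_a$, the sum $\langle u,\theta_a-\bar\theta_a\rangle$ has mean $\beta(d-\|\bar\theta_a\|^2)\ge\beta d/2$ and variance at most $d$. So the expectation in (c) is at most $\epsilon\sigma/(2\sqrt d)$. Also, $\eta\le\frac{\epsilon\sigma}2\sqrt{2\log(2K)/d}$. Since $\beta\sqrt d\ge c_0\sqrt{C_0K}$, both are small enough.

It remains to count usable arms. For this calculation we may announce $A$ at the start of each block, which leaves the posteriors between blocks unchanged. Each posterior mean is a martingale. Observing $u(\omega)$ gives it an increment of variance at most $\beta^2$, and observing a feedback bit gives one of variance at most $\sigma^2$. The expected squared posterior mean, averaged over all $KNJd$ signs, is therefore at most

$$\frac{CND\beta^2\cdot d\beta^2+TJ\sigma^2}{KNJd}\le Cc_0^4+\frac1{32}\le\frac1{16}.$$

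With probability at least $1/2$, the average for the current label is at most $1/8$. In that case at most $K/4$ arms are unusable. Complete blocks cover at least half the horizon, so Lemma 5.1 gives regret $cT\epsilon\sigma\beta$. $\square$

Taking $D=n$ completes the proof of Theorem 4.2 for $J\ge4$. Taking $D=K$ gives the term $K^{1/2-1/J}$ for $J\le3$.

### 5.3 Probabilistic Contexts

From now on $T\ge(2NKJ)^C$. We fix a small constant $\kappa$, and then a large constant $C_1$. We use the following fact [Brascamp and Lieb, 1976; Otto and Villani, 2000].

**(F1)** Let $\pi$ be a Gaussian with covariance at most $I$, conditioned on a convex set. Every 1-Lipschitz function has variance at most 1 under $\pi$. Every law $\pi'$ can be coupled to $\pi$ with mean squared distance at most $2\,\mathrm{KL}(\pi'\|\pi)$.

Suppose that the query is a function of a parameter $\theta\sim\pi$. Suppose also that feedback is Gaussian with identity covariance, and that its mean is $n^{-1/2}$-Lipschitz in $\theta$. Conditioning $\pi$ on $q$ has divergence $\log(1/\rho(q))$. By (F1) and convexity of KL, the divergence in (b) is then at most

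$$(m/n)\operatorname{Ent}(\rho),\tag{8}$$

where $\operatorname{Ent}$ is Shannon entropy.

Both remaining priors are Gaussian, with $\|g_a(i)\|^2$ stochastically at most $(N/n)\chi_J^2$. Call an instance *regular* if every $\|g_a(i)\|\le n^{-2/5}$. Irregular instances have probability at most $NK2^{J/2}e^{-n^{1/5}/(4N)}\le T^{-4}$. Since $R_T\le2T\max\|g_a(i)\|$, Cauchy–Schwarz shows that they contribute at most 1 to the average regret. We may therefore use these priors despite the norm constraint.

**Lemma 5.3** (Hiding an Arm in the Context Distribution)**.** *Let $k\le N$ and $\delta=e_0(k^2/K)$. If $\delta\sqrt k\ge C_1\Lambda_0^2$, then $R_T^*\ge c\delta\sqrt k\sqrt{NKT}$ in Setting G. The same implication holds in Setting L with $\delta=1$ and $k=\min\{N,\sqrt K/2\}$.*

*Proof.* Put $d=\lfloor\kappa k\rfloor$ and $D=\lfloor k^2/K\rfloor+1$. Choose $u_1,\dots,u_D\in\mathcal W$, each at distance at least $\delta$ from the span of its predecessors. Gram–Schmidt gives orthonormal vectors $v_j$ with $\langle u_j,v_j\rangle\ge\delta$.

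Form $\lfloor N/(2d)\rfloor$ independent groups of contexts $(\omega,\pm)$, $\omega\in[d]$, and devote $\lfloor2dKn\rfloor$ rounds to each group. Within a group, draw independent $\theta_{a,j}\sim\mathcal N(0,I_d)$ and set

$$g_a(\omega,\pm)=\pm\sqrt{d/n}\,\sum_j\theta_{a,j}(\omega)v_j.$$

The label is $j\in[D]$. A query consists of $u_j$ and the uniform distribution on the contexts $(\omega,x(\omega))$, where $x\in\{\pm1\}^d$. The mean feedback is $\bar g_a=\sum_l\langle x,\theta_{a,l}\rangle v_l/\sqrt{dn}$.

First consider the *idealized* feedback $\mathcal N(\bar g_a,I)$. After each block we also announce $\theta_{A,j}$. Given $\mathcal G$, the unannounced vectors are then independent Gaussians. Arm $a$ is usable if $\theta_{a,j}$ is unannounced and $a$ has been pulled at most $16dn$ times in this group. Its posterior $\mathcal N(\bar\theta,\Sigma)$ then has $\Sigma\preceq I$ and $\operatorname{tr}\Sigma^{-1}\le17d$.

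The environment sets $\zeta=\Sigma^{-1/2}(\theta_{A,j}-\bar\theta)$ and $x=\operatorname{sgn}\zeta$. This is uniform, giving (a). By (8), condition (b) holds with $p=1$ and $m=\lfloor n/(32d)\rfloor$.

The variable $x^\top\Sigma^{1/2}\zeta$ has mean $\sqrt{2/\pi}\operatorname{tr}\Sigma^{1/2}\ge d/6$ and variance at most $2\operatorname{tr}\Sigma\le2d$. Moreover,

$$r(A)-\bar r(A)=\langle u_j,v_j\rangle\,x^\top\Sigma^{1/2}\zeta/\sqrt{dn}.$$

Take $\Delta=\delta\sqrt{d/n}/6$, and let $F_a$ contain all queries. The expectation in (c) is at most $\sqrt{2/n}$. For a fixed query, each $r(a)$ is a centered Gaussian of variance at most $1/n$ under the prior, so $\eta\le\sqrt{2\log(2K)/n}$. Both bounds suffice when $C_1$ is large.

With block length $\lfloor Km/16\rfloor$, a group has at most $Cd^2\le KD/16$ blocks. So with probability at least $1/2$, at most $K/8$ arms have $\theta_{a,j}$ announced. At most $K/8$ arms have too many pulls. The blocks cover a constant fraction of the horizon, and Lemma 5.1 gives regret $cT\Delta$.

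Now run the same environment with the true feedback, on a regular instance. Let $Z,Z'$ be independent copies of $g_a(X)-\bar g_a$. The $\chi^2$-divergence of a true feedback from an idealized one is $\mathbb Ee^{\langle Z,Z'\rangle}-1\le16n^{-8/5}$. The two interactions are thus within total variation $\sqrt{8T}\,n^{-4/5}$. Since $0\le R_T\le2Tn^{-2/5}$, their expected regrets differ by at most $6\sqrt{NK}\,n^{-1/5}\sqrt{NKT}$, which is negligible.

For Setting L, use the construction with $\mathcal W=\{1\}\subset\mathbb R$. Let the feedback be one of two antipodal points, named $s=\pm1$, with mean $\sqrt{2/\pi}\,g_a(i)$, and let $U=s/2$. The sign of an idealized feedback has mean $\sqrt{2/\pi}\,\bar g_a+O(|\bar g_a|^3)$. The divergence per round is therefore $O(n^{-12/5})$, and the same comparison applies. $\square$

Together with (7) and Lemma 5.2, this completes the proof of Theorem 4.2.

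### 5.4 Arbitrary Preference Sets

A general preference set has no symmetry with which to keep the posterior Gaussian. We instead choose preferences by optimal transport, whose cells are convex, so that (F1) remains available.

Let $G\sim\mathcal N(0,I_J)$, with law $\gamma$. We need three more facts.

**(F2)** [Aurenhammer *et al.*, 1998] If $\theta$ has a density and $\rho$ has finite support, there are numbers $\psi_u$ such that $\arg\max_u(\langle u,\theta\rangle-\psi_u)$ has law $\rho$. By adding a constant, we always arrange that the maximum has mean zero.

**(F3)** (Sudakov; see [Pisier, 1989]) If $F$ is $\delta$-separated, then $\mathbb E\max_{u\in F}\langle u,G\rangle\ge c\delta\sqrt{\log|F|}$.

**(F4)** ($K$-convexity [Pisier, 1989]) Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^J$, and let $x$ be square integrable and coupled with $G$. Then $B=\mathbb E[xG^\top]$ satisfies $\mathbb E\|BG\|_*\le C\log(2J)(\mathbb E\|x\|_*^2)^{1/2}$.

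Write $\Pi_E$ for the projection onto $E^\perp$, and put $\mathsf w(F,E)=\mathbb E\max_{u\in F}|\langle u,\Pi_EG\rangle|$. By Jensen's inequality, this can only decrease when $E$ grows.

Choose $k\ge1$ at which $\sqrt k\,e(k,k^2/K)$ is at least half its supremum. Put

$$D=k^2/K,\qquad\delta=e(k,D),\qquad s=\lfloor\kappa k\rfloor.$$

For the next three lemmas, assume $\delta\sqrt k\ge C_1\Lambda_0^2$. In particular, $C_1^2\Lambda_0^4\le k\le\sqrt{KJ}$.

**Lemma 5.4** (A Robust Query Law)**.** *There are constants $p,c>0$, independent of $\kappa$, and a law $\rho$ on $\mathcal W$ with finite support and $\operatorname{Ent}(\rho)\le s$, with the following property. Whenever $\rho(F')\ge1-p$ and $\dim E\le D/4$, we have $\mathsf w(F',E)\ge c\delta\sqrt s$.*

*Proof.* The choice of $k$ gives $e(k/4,D/16)\le4\delta$. So for some $E_0$ of dimension at most $D/16$, the set $\Pi_{E_0}\mathcal W$ is covered by at most $2^{k/4}$ balls of radius $5\delta$. Call $F\subset\mathcal W$ a *cluster* if $|F|=2^s$ and $\Pi_{E_0}F$ lies in one of these balls.

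Let $\mathcal M$ be the compact convex set of symmetric matrices with $0\preceq B\preceq\Pi_{E_0}$ and $\operatorname{tr}(I-B)\le D/2$. For a cluster $F$, let $W_F(B)$ be the largest value of $\mathbb E\langle u,BG\rangle$ over couplings of $G$ with a uniform $u\in F$. This is convex and continuous in $B$.

We claim that every $B\in\mathcal M$ has a cluster with $W_F(B)>c_2\delta\sqrt s$, for a universal $c_2>0$. The eigenvectors of $B$ with eigenvalue below $1/2$ span a space $E_1\supset E_0$ of dimension at most $D$. By the definition of $\delta$, the set $\Pi_{E_1}\mathcal W$ contains more than $2^k$ points that are $\delta/2$-separated. By pigeonhole, preimages of $2^s$ of them form a cluster $F$, and $BF$ is $\delta/4$-separated.

Apply (F2) to $G$ and the uniform law on $BF$. The normalization forces every $\psi_u\ge0$, and the value of this coupling is their average $\bar\psi$. At least half the points have $\psi_u\le2\bar\psi$. The expected maximum of $\langle Bu,G\rangle$ over these points is at most $2\bar\psi$. Now (F3) proves the claim.

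By Helly's theorem, some $J^2+1$ or fewer clusters already satisfy the claim for all $B\in\mathcal M$. By the minimax theorem, there is a random choice $F$ among them with $\mathbb EW_F(B)\ge c_2\delta\sqrt s$ for all $B\in\mathcal M$. Let $\rho$ be the law of a uniform point of $F$. Its entropy is at most $\log((J^2+1)2^s)\le s$.

Given $F'$ and $E$, take $B=\Pi_{E+E_0}\in\mathcal M$. Draw $F$ independently of $G$, couple $u\in F$ optimally, and fix a point $u_F$ in each cluster. Split according to whether $u\in F'$, and use Cauchy–Schwarz on the complement. Since $\|B(u-u_F)\|\le10\delta$, this gives

$$c_2\delta\sqrt s\le\mathbb E\langle u-u_F,BG\rangle\le\mathsf w(F',E)+1+C\sqrt p\,\delta\sqrt s.$$

Take $p$ small and $C_1$ large. $\square$

The next lemma shows that a small amount of information can remove width only along a small subspace.

**Lemma 5.5** (Width under Convex Conditioning)**.** *Let $\theta$ be $G$ conditioned on a convex set $\mathcal C$ with $\gamma(\mathcal C)=e^{-h}$. Let $F'$ be a finite subset of the unit ball with $\mathbb E\max_{u\in F'}\langle u,\theta-\mathbb E\theta\rangle\le\alpha$. Then some $E$ with $\dim E\le16h$ satisfies $\mathsf w(F',E)\le C\Lambda_0(\alpha+1)$.*

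*Proof.* Let $\mathcal C'$ be the convex subset of $\mathcal C$ on which the maximum is at most $\alpha+2$. By (F1), $\gamma(\mathcal C')\ge\frac34e^{-h}$, and the Gaussian barycenter $\theta'$ of $\mathcal C'$ is within distance 2 of $\mathbb E\theta$.

We symmetrize as in [Milman and Pajor, 2000]. The function $\phi(y)=\gamma\{x:y\pm x/\sqrt2\in\mathcal C'\}$ is log-concave by Prékopa's theorem. If $y$ is the midpoint of two independent standard Gaussians, then $\mathbb E\phi(y)=\gamma(\mathcal C')^2$, and the law of $y$ tilted by $\phi$ has mean $\theta'$. Two applications of Jensen's inequality give

$$\log\phi(\theta')\ge\frac{\mathbb E[\phi\log\phi]}{\mathbb E\phi}\ge\log\mathbb E\phi\ge-2h-1.$$

On the set $\{x:\theta'\pm x/\sqrt2\in\mathcal C'\}$, the seminorm $\|x\|_*=\max_{u\in F'}|\langle u,x\rangle|$ is at most $\sqrt2(\alpha+4)$. Let $x$ be a standard Gaussian conditioned on this set. By (F1), couple it with $G$ so that $\mathbb E\|x-G\|^2\le4h+2$.

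Put $B=\mathbb E[xG^\top]$. Bessel's inequality gives $\|B-I\|_F^2\le4h+2$, so at most $16h+8$ singular values of $B$ are below $1/2$. Let $E$ be the span of their left singular vectors. Then $BB^\top\succeq\frac14\Pi_E$, and (F4) gives

$$\mathsf w(F',E)\le2\,\mathbb E\|BG\|_*\le C\Lambda_0(\alpha+1).$$

Removing up to eight dimensions from $E$ adds at most $\sqrt8$ to the width. $\square$

**Lemma 5.6** (Hiding an Arm in the Preference)**.** *In Setting G, $R_T^*\ge c\Lambda_0^{-1}\delta\sqrt k\sqrt{NKT}$.*

*Proof.* Present each context exactly for $\lfloor Kn\rfloor$ rounds, with independent parameters. Within one context, let $g_a=\theta_a/\sqrt n$ with $\theta_a\sim\mathcal N(0,I_J)$. Take $p$ and $\rho$ from Lemma 5.4.

After $n_a$ pulls, the feedback alone would give a posterior $\mathcal N(\bar\theta_a,\sigma_a^2I)$ with $\sigma_a^{-2}=1+n_a/n$. We maintain that the true posterior is this Gaussian conditioned on a convex set, whose mass we denote by $e^{-h_a}$. Arm $a$ is usable if $n_a\le8n$ and $h_a\le D/128$.

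Put $\zeta_a=(\theta_a-\mathbb E[\theta_a\mid\mathcal G])/\sigma_a$. Apply (F2) to $\zeta_a$ and $\rho$ to obtain numbers $\psi_{a,u}$. The environment presents the maximizer $u$ of $\langle u,\zeta_A\rangle-\psi_{A,u}$. This gives (a). Announcing $A$ confines $\theta_A$ to a polyhedron, so the posterior keeps its form. By (8), condition (b) holds with $m=\lfloor p^2n/(32s)\rfloor$.

For (c), put $\alpha=c_3\delta\sqrt s/\Lambda_0$ for a small constant $c_3$, and let $F_a=\{u:\psi_{a,u}>\alpha\}$. Its complement $F_a'$ in the support of $\rho$ satisfies $\mathbb E\max_{u\in F_a'}\langle u,\zeta_a\rangle\le\alpha$. For two usable arms $a,a'$, Lemma 5.5 gives subspaces whose sum $E$ has dimension at most $D/4$, with

$$\mathsf w(F_a'\cup F_{a'}',E)\le2C\Lambda_0(\alpha+1).$$

This is below the bound of Lemma 5.4. Hence $\rho(F_a\cap F_{a'})\ge p$.

Under $\mathbb P_a$, we have $r(a)-\bar r(a)=\sigma_a(\psi_{a,u}+Y)/\sqrt n$, where $Y$ is the maximum in (F2). It has mean zero and, by (F1), variance at most 1. Also $1/3\le\sigma_a\le1$. With $\Delta=\alpha/(3\sqrt n)$, the expectation in (c) is at most $1/\sqrt n$. As before, $\eta\le\sqrt{2\log(2K)/n}$. Both bounds suffice when $C_1$ is large.

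Finally, we count usable arms, again announcing $A$ at the start of each block for the calculation. With block length $\lfloor pKm/16\rfloor$, each context has at most $Cs$ blocks. Learning $(A,u)$ raises $h_A$ by $\log(1/\rho(u))$, whose mean is at most $s$.

Suppose a pull changes $h_a$ to $h_a'$. The true predictive density of the feedback is $e^{h_a-h_a'}$ times the Gaussian one. Hence $\mathbb Ee^{h_a'-h_a}=1$, and $h_a$ does not increase in expectation. It follows that

$$\mathbb E\sum_ah_a\le Cs^2\le C\kappa^2KD.$$

For small $\kappa$, with probability at least $1/2$, at most $K/8$ arms have $h_a>D/128$. At most $K/8$ arms have $n_a>8n$. Lemma 5.1 now gives regret $cT\Delta$. $\square$

To finish Theorem 4.1, use (7) if $\Gamma\le4C_1\Lambda_0^2$. Otherwise, by (1), either some $k\le N$ has $\sqrt k\,e_0(k^2/K)\ge\Gamma/2$, or the $k$ chosen in this subsection has $\delta\sqrt k\ge\Gamma/2$. Lemma 5.3 covers the first case and Lemma 5.6 covers the second.

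## 6 Related Work

Kirschner and Krause [2019] studied bandits with context distributions and a scalar reward. Yang *et al.* [2020] added multiple signals and time-varying utilities, and we use their benchmark. Sakulkar and Krishnamachari [2016] considered known reward functions of an observed arm state, with independent contexts. Wu *et al.* [2021] handled adversarial preferences in episodic reinforcement learning by a covering argument. For Lipschitz utilities and $J\ge3$, such uniform accuracy is limited by the $n^{-1/J}$ rate of [Dudley, 1969].

Jin [2026] proved that scalar linear bandits with $K\le d$ adaptively chosen actions in dimension $d$ have minimax regret $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $T\ge d^2$. The fourth root of $K$, the additive repairs, and the scheme of hiding an action in blocks under an information budget come from that work. Lemma 5.3 adapts its construction. Viewing Setting G as a scalar problem gives $d=KNJ$ and a factor $K^{1/4}\sqrt J$, whereas $\Gamma\le(KJ)^{1/4}$ always. That work does not treat vector feedback, general preference sets or nonparametric classes.

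Several other tools have precedents. Experts indexed by their mistakes appear in [Ben-David *et al.*, 2009], multiplicative repairs in [Hardt and Rothblum, 2010], and chaining for online regression in [Gaillard and Gerchinovitz, 2015]. Lemma 5.5 is related to the link between small-ball probabilities and linear approximation in [Li and Linde, 1999].

## 7 Conclusion

We determined, up to logarithms, the minimax regret of multi-feedback bandits with probabilistic contexts, both for every set of linear preferences and for general Lipschitz utilities. The results have three limits beyond the stated horizon conditions. Algorithm 1 is not computationally efficient. The lower bounds use an environment that sees past feedback, and they say nothing about sequences fixed in advance. Finally, we treat the context bundle as unstructured, so a restrictive kernel assumption could lower the dependence on $N$.

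## References

[Abbasi-Yadkori *et al.*, 2011] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[Abe and Long, 1999] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

[Auer *et al.*, 2002] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[Aurenhammer *et al.*, 1998] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.

[Ben-David *et al.*, 2009] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[Brascamp and Lieb, 1976] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[Dudley, 1969] R. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.

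[Foster and Rakhlin, 2020] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[Gaillard and Gerchinovitz, 2015] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

[Hardt and Rothblum, 2010] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[Jin, 2026] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[Kirschner and Krause, 2019] J. Kirschner and A. Krause. Stochastic bandits with context distributions. *NeurIPS*, 2019.

[Li and Linde, 1999] W. Li and W. Linde. Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.*, 1999.

[Milman and Pajor, 2000] V. Milman and A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.*, 2000.

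[Otto and Villani, 2000] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

[Pisier, 1989] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[Sakulkar and Krishnamachari, 2016] P. Sakulkar and B. Krishnamachari. Stochastic contextual bandits with known reward functions. arXiv:1605.00176, 2016.

[Vovk *et al.*, 2005] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[Wu *et al.*, 2021] J. Wu, V. Braverman, and L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*, 2021.

[Yang *et al.*, 2020] L. Yang, J. Yang, and S. Ren. Multi-feedback bandit learning with probabilistic contexts. *IJCAI*, 2020.
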